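\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Square-Root Depth Suffices for Deep ReLU Nets in Extracting Hierarchical Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composition of $q$ levels of smooth low-dimensional functions is usually matched with a neural network that has at least one layer per level. We prove that this correspondence is not necessary. If the components have smoothness greater than one, then fully connected ReLU nets with $O(\sqrt q)$ hidden layers attain the optimal dimension-free rate of uniform approximation, up to logarithmic factors. For a tree with $S$ nodes, $O(\sqrt{\log S})$ layers suffice. Beyond these depths we determine the approximation exponent exactly. With $L$ hidden layers and $n$ neurons and free parameters, weight-sharing allowed, the best $L^2$ error is $n^{-\min\{\alpha,2L\}}$ up to logarithmic factors, where $\alpha$ is the exponent of the hardest component. Thus the depths needed by the components do not add. For smooth functions of polynomial features the same law holds for every $L\ge2$, which gives the optimal depth for the model of Han, Yu, Lin and Zhou. Empirical risk minimization at these depths attains the minimax learning rate up to logarithmic factors.
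\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} usual explanation for the success of deep neural networks (deep nets) is that data are generated hierarchically. The target is built from functions of few variables, arranged in levels, and the layers of the net follow these levels. This explanation has a precise form. Suppose that the target is a composition of height $q$ whose components have smoothness $r\ge1$ and $t$ arguments each. Then deep nets with $n$ parameters approximate it at the rate $n^{-r/t}$, whatever the input dimension \cite{MP}, and least squares estimators based on them are almost minimax optimal \cite{BK,SH,KL,NL}. To our knowledge, every published construction that reaches this rate realizes the levels one after another. Its depth is the sum of the depths spent on the levels, and in particular at least $q$.

Han, Yu, Lin and Zhou \cite{HYLZ} asked how the depth should be selected, and whether the correspondence between a feature and a depth can be broken. Their first example of such a correspondence is the pairing of a hierarchy with a net of the same height. For a smooth function of polynomial features, they proved that all depths above an explicit value give the optimal rate. That value is still a sum, with one term for the polynomials and one for the outer function. For a single smooth function, a depth of order at least $r/t$ is necessary \cite{Yar,SS,PV}, and a depth depending only on $r$ and $t$ is sufficient \cite{PV,Nag}. Two problems remain for composite features: 1) must the depth grow in proportion to the height of the hierarchy; 2) do the depths needed by the components add up?

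Our first purpose is to answer the first problem in the negative. For fixed $r>1$ and $t$, we show that $O(\sqrt q)$ hidden layers attain the optimal rate on every graph of height $q$, up to logarithmic factors. For the binary tree of \cite{MP} with $d$ leaves, this replaces $\log_2d$ layers by $O(\sqrt{\log d})$. The same reduction holds for trees of any shape.

Our second purpose is to find the exact rate at a given depth. Above the square-root threshold, the exponent for the whole hierarchy equals the exponent for its hardest component alone. For the model of \cite{HYLZ} this holds from two hidden layers on. For example, radial functions of smoothness $4$ are approximated with the optimal exponent by two hidden layers in $L^2$ and by three in the uniform norm, whereas the bound of \cite{HYLZ} asks for $88$.

The nets are built in two stages. The first computes all intermediate values of the hierarchy very roughly. At low accuracy, one layer can tabulate many levels at once. The second corrects all these values simultaneously, and every two layers raise the error to the power $r$. Balancing the two stages gives the square root.

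Several ingredients are known. A rough sequential pass followed by parallel corrections is the idea of the parareal method \cite{LMT}, and Newton iterations have been used to evaluate given networks in parallel \cite{PCR,DEER}. Digit extraction, stored Taylor coefficients and shifted grids are standard in ReLU approximation \cite{LSYZ,KL,Nag}. Cutting a tree and guessing the values at the cuts are classical in parallel computation \cite{Nep,Brent}. What is new here is that these ideas can be combined within the optimal number of parameters, and the depth bounds that result.

All results concern a fixed graph and $n\to\infty$, and the constants grow rapidly with the graph. They therefore do not conflict with separations such as \cite{Tel,Saf}, in which the target varies with the size of the net. We do not prove that the order $\sqrt q$ is optimal.

The paper is organized as follows. Section II introduces the nets, the features and the lower bound. Section III treats hierarchical features, and Section IV treats group structures. Section V derives learning rates, and Section VI concludes. The proofs are given in the appendices.

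\section{Deep Nets and Limitations of a Fixed Depth}

\subsection{Structures and their size}

Let $\mathbb I^d=[-1,1]^d$ and $\sigma(w)=\max\{w,0\}$. A ReLU net with $L$ hidden layers is a function $h(x)=\vec a\cdot\vec h_L(x)$, where $\vec h_0(x)=x$ and
\[
 \vec h_l(x)=\sigma(W_l\vec h_{l-1}(x)+\vec b_l),\qquad l=1,\dots,L.
\]
Following \cite{HYLZ}, a \emph{structure} fixes the widths and assigns to each entry of $W_l,\vec b_l,\vec a$ either a constant or a free parameter. One parameter may be shared by many entries. We identify a structure with the set $\mathcal H$ of functions obtained by varying its parameters over $\mathbb R$.

The \emph{size} of a structure is the number of its free parameters plus the number of its neurons. Only the former is counted in \cite{HYLZ}. Counting both makes our upper bounds stronger, and it prevents arbitrarily large subnets with fixed weights from being free. For a class $\mathcal F$, put
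\[
 E_{n,L}(\mathcal F)_p=\inf_{\mathcal H}\sup_{f\in\mathcal F}\inf_{h\in\mathcal H}\|f-h\|_{L^p(\mathbb I^d)},
\]
where $\mathcal H$ runs over the structures with $L$ hidden layers and size at most $n$. Throughout, $c$ and $C$ are positive constants that may depend on the class and on $L$, but not on $n$ or $f$.

\subsection{Hierarchical features}

Fix $c_0>0$. For $r=s+\nu$ with $s\in\mathbb N_0$ and $0<\nu\le1$, let $Lip^{(r,c_0)}_t$ consist of the functions on $\mathbb R^t$ whose derivatives of order at most $s$ are bounded by $c_0$, and whose derivatives of order $s$ are $\nu$-H\"older with constant $c_0$. Functions of this kind on a cube extend to $\mathbb R^t$ at the cost of enlarging $c_0$.

\begin{definition}
Consider a finite directed acyclic graph with inputs $1,\dots,d$ and one output node, which can be reached from every other node. Each non-input node $v$ has $t_v\ge1$ predecessors and a smoothness index $r_v\ge1$. Given $g_v\in Lip^{(r_v,c_0)}_{t_v}$, put
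\[
 y_i(x)=x^{(i)},\qquad y_v(x)=g_v(y_{[v]}(x)),
\]
where $y_{[v]}$ lists the values at the predecessors of $v$. The \emph{hierarchical class} $\mathcal F$ consists of the functions obtained at the output.
\end{definition}

The \emph{level} of a node is the length of the longest path reaching it, and the \emph{height} $q$ is the level of the output. We write
\[
 r=\min_v r_v,\qquad t=\max\{2,\max_vt_v\},\qquad \alpha=\min_v\frac{r_v}{t_v}.
\]
The class is \emph{nondegenerate} if, for some $v$ with $r_v/t_v=\alpha$, the predecessors of $v$ are joined to $t_v$ different inputs by disjoint paths. This holds for every tree whose leaves are different inputs. It is needed only for lower bounds.

\subsection{Limitations of a fixed depth}

Two known obstructions limit the rate: the capacity of the structure \cite{BMM}, and the number of linear pieces on a line \cite{Yar,SS,PV}. In our setting they take the following form, which is verified in Appendix E.

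\begin{lemma}\label{lem:lower}
Let $\mathcal F$ be a nondegenerate hierarchical class. For every $L\ge1$, $1\le p\le\infty$ and all large $n$,
\begin{equation}\label{eq:lower}
 E_{n,L}(\mathcal F)_p\ge c\max\{(n\log^2n)^{-\alpha},\,n^{-2L}\}.
\end{equation}
\end{lemma}

Thus $\alpha$ is the best possible exponent, and reaching it takes at least $\alpha/2$ layers. Table I lists depths that are sufficient.

\begin{table}[h]
\caption{Depths that attain the optimal exponent}
\centering
\begin{tabular}{|l|l|l|}
\hline
Ref. & Feature & Hidden layers\\ \hline
\cite{MP} (smooth $\sigma$) & height $q$ & $q$\\ \hline
\cite{SH,KL} & height $q$ & $O(q\log n)$\\ \hline
Theorem 1 & height $q$ & $\max\{\lceil\alpha/2\rceil,O(\sqrt q)\}$\\ \hline
Theorem 2 & tree, $S$ nodes & $\max\{\lceil\alpha/2\rceil,O(\sqrt{\log S})\}$\\ \hline
Theorem 4 & group structure & $\max\{\lceil\alpha/2\rceil,2\}$\\ \hline
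\end{tabular}
\end{table}

\section{Depth Selection for Extracting Hierarchical Features}

\subsection{Square-root depth}

Our main result shows that (\ref{eq:lower}) is attained long before the depth reaches the height.

\begin{theorem}\label{thm:main}
Let $\mathcal F$ be a hierarchical class with $r>1$, let $\lambda=\log t/\log r$, and let
\begin{equation}\label{eq:L0}
 L\ge\sqrt{8\lambda q}+4\lambda+7.
\end{equation}
There is a constant $C$ such that, for all large $n$ and with
\[
 \varepsilon_n=C(\log n)^Cn^{-\min\{\alpha,2L\}},
\]
the following hold.

(a) Some structure $\mathcal H$ with $L$ hidden layers and size at most $n$ satisfies $\inf_{h\in\mathcal H}\|f-h\|_{L^p(\mu)}\le\varepsilon_n$ for all $f\in\mathcal F$, all $1\le p<\infty$ and all Borel probability measures $\mu$ on $\mathbb I^d$.

(b) $E_{n,L+1}(\mathcal F)_\infty\le\varepsilon_n$.

(c) Every $f\in\mathcal F$ is uniformly within $\varepsilon_n$ of a fully connected ReLU net with $2L+2$ hidden layers and width at most $\sqrt n$.

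The same conclusions hold for every $L\ge q+2$, even if $r=1$.
\end{theorem}

The proof is given in Appendix C. The threshold (\ref{eq:L0}) does not depend on the input dimension or on the number of nodes. Part (c) shows that the square root is not an effect of weight-sharing, since those nets have $O(n)$ weights in all.

We call the graph a \emph{tree} if every non-input node has at most one successor. For trees, the height can be replaced by the logarithm of the number of nodes.

\begin{theorem}\label{thm:tree}
Suppose that $r>1$ and the graph is a tree with $S\ge2$ non-input nodes. Put $i=\lceil\sqrt{2\log_rS}\,\rceil$. Then (a)--(c) hold for every
\[
 L\ge2i+2\log_r(6ti)+7.
\]
\end{theorem}

For example, the recurrence $y_\tau=g_\tau(y_{\tau-1},x^{(\tau)})$, $\tau=1,\dots,S$, has height $S$. It is extracted at the optimal rate by $O(\sqrt{\log S})$ layers.

\subsection{The critical depth}

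Define the \emph{critical depth} $L^*(\mathcal F)$ as the least $L$ for which $E_{n,L}(\mathcal F)_2\le n^{-\alpha+o(1)}$. Let $L_0$ be the least depth allowed by Theorem \ref{thm:main} or, for a tree, by Theorem \ref{thm:tree}. Lemma \ref{lem:lower} then gives the following.

\begin{corollary}\label{cor:crit}
Let $\mathcal F$ be nondegenerate. For $L\ge L_0$ and $1\le p<\infty$, the error $E_{n,L}(\mathcal F)_p$ equals $n^{-\min\{\alpha,2L\}}$ up to logarithmic factors. Consequently,
\[
 \lceil\alpha/2\rceil\le L^*(\mathcal F)\le\max\{\lceil\alpha/2\rceil,L_0\}.
\]
\end{corollary}

The cost of smoothness and the cost of height thus enter through a maximum, whereas stacking multiplies them. Whenever $L_0\le\lceil\alpha/2\rceil$, the critical depth is exactly $\lceil\alpha/2\rceil$, and the entire hierarchy needs no more layers than its hardest node. If all nodes have two arguments and the same smoothness $r\ge44$, this covers every height $q\le\frac18(r/4-11)^2\log_2r$.

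In the same range, the fully connected nets of (c) need fewer than $\alpha+4$ layers. This is optimal up to the additive constant, because counting linear pieces shows that nets of width $\sqrt n$ need at least $\alpha$ layers.

\subsection{Any rate improves itself}

Both theorems come from one principle: a poor approximation rate can be turned into the optimal one by adding a few layers.

\begin{theorem}\label{thm:amp}
Let $r>1$, $j\in\mathbb N$ and $\beta\ge1$. Suppose that for every $f\in\mathcal F$ and $k\in\mathbb N$, some ReLU net with $j$ hidden layers and width at most $Ck^\beta$ is within $C/k$ of $f$ on the grid $\mathbb I^d\cap k^{-1}\mathbb Z^d$. Then (a)--(c) hold for every
\[
 L\ge j+2\lceil\log_r(2\beta)\rceil+4.
\]
\end{theorem}

The proof is given in Appendix B. Suppose that all node values are known within $\epsilon$. One layer retrieves the Taylor polynomials of all the $g_v$ at these approximate arguments. Their composition gives all node values within about $\epsilon^r$. This composition is a fixed polynomial in the binary digits of the data, so one more layer evaluates it, regardless of the height.

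Tabulating $b$ levels per layer gives $j=\lceil q/b\rceil$ and $\beta=t^b$. The total depth is then about $q/b+2\lambda b$, and minimizing over $b$ yields (\ref{eq:L0}).

\subsection{Can the square root be improved?}

The next result shows what an improvement would entail. A $(j,D,k)$-\emph{formula} is a complete $D$-ary tree of height $j$ whose inputs lie in $\{0,\dots,k-1\}$. Each gate has the form $T(z_1+\dots+z_D)$, with its own arbitrary table $T:\mathbb Z\to\{0,\dots,k-1\}$.

\begin{proposition}\label{prop:formula}
Let $r>1$, $j\in\mathbb N$, $b=\lceil2j\log_2r\rceil$ and $D=2^b$. Let $\mathcal F$ be the class of the complete binary tree of height $q=jb$ with all $r_v=r$. If $E_{n,L}(\mathcal F)_\infty=O(n^{-1/2})$, then every $(j,D,k)$-formula is computed with error less than $1/2$ by a net with $L$ hidden layers and $O(k^{2r\sqrt D/(r-1)})$ neurons.
\end{proposition}

Here $j$ is of order $\sqrt q$. A depth $o(\sqrt q)$ in Theorem \ref{thm:main} would therefore compress arbitrary formulas of height $j$ into $o(j)$ layers at cost $k^{O(\sqrt D)}$. Merging just two levels into one table already costs $k^D$. This suggests that the square root is the right order, but it is not a lower bound.

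\section{Depth Selection for Extracting Group Structures}

We now turn to the model of \cite{HYLZ}. Let $r>0$, $\jmath\in\mathbb N$ and $d^*\le d$. Let $\mathcal G$ consist of all functions
\[
 f(x)=g(P_1(x),\dots,P_{d^*}(x)),\qquad g\in Lip^{(r,c_0)}_{d^*},
\]
where the $P_i$ are polynomials of degree at most $\jmath$ with coefficients in $[-1,1]$. We need neither the sparsity of the $P_i$ nor the disjointness of their variables, both of which are assumed in \cite{HYLZ}.

\begin{theorem}\label{thm:group}
Put $\alpha=r/d^*$. For every $L\ge2$, conclusions (a)--(c) and the lower bound (\ref{eq:lower}) hold for $\mathcal G$. The lower bound remains true if $P=(P_1,\dots,P_{d^*})$ is fixed and its Jacobian has rank $d^*$ at some point.
\end{theorem}

The upper bounds are proved in Appendix D. Thus a depth $L\ge2$ attains the optimal exponent in $L^p$, $1\le p<\infty$, \emph{if and only if} $L\ge r/(2d^*)$. The polynomial features cost no layer at all. In the uniform norm, at most one more layer is needed. A single hidden layer is not enough in that norm, already for radial functions in dimension $d\ge3$ \cite[Theorem 1]{CLZ}.

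For comparison, \cite[Theorem 3]{HYLZ} reaches the optimal uniform rate with
\[
 (2\tilde L+8)(d^*+\lceil r\rceil-1+\jmath)+4,\qquad \tilde L>\frac{d^*+r}{2d^*},
\]
layers. This is quadratic in $r$ and linear in $\jmath$. On the other hand, that result has no logarithmic factor and tracks the dependence on the sparsity, which we do not.

\section{Generalization Capability at the Reduced Depth}

Let $D_m=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathbb I^d\times[-M,M]$, with regression function $f_\rho$. Write $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and let $\pi_M$ denote truncation to $[-M,M]$. We consider empirical risk minimization,
\[
 f_D\in\arg\min_{h\in\mathcal H}\frac1m\sum_{i=1}^m(h(x_i)-y_i)^2,
\]
and assume as usual that a minimizer exists.

\begin{theorem}\label{thm:erm}
Let the class and the depth $L$ be as in Theorem \ref{thm:main}, \ref{thm:tree} or \ref{thm:group}, with $L\ge\alpha/2$. Let $n=\lceil m^{1/(2\alpha+1)}\rceil$, and let $\mathcal H$ be the structure in (a) or the set of fully connected nets in (c). If $f_\rho$ belongs to the class, then for all large $m$,
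\[
 \mathbb E\,[\mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)]\le C(\log m)^Cm^{-\frac{2\alpha}{2\alpha+1}}.
\]
\end{theorem}

The proof is given in Appendix E. No assumption is made on the distribution of the input. For nondegenerate classes the exponent is the minimax one \cite{GKKW,SH}. Hence the statistical benefit of a hierarchy of height $q$ is available to nets of depth $O(\sqrt q)$.

\section{Conclusion}

We have shown that a deep ReLU net need not be as deep as the hierarchy it extracts. A depth of order $\sqrt q$ gives the optimal approximation and learning exponents, and beyond that depth the exponent is determined by the hardest component alone. For group structures, this gives the optimal choice among all depths $L\ge2$.

The exact exponent for $2\le L<L_0$ remains open, and Proposition \ref{prop:formula} ties it to depth reduction for circuits. The correction step gains nothing when $r=1$, where we prove only the threshold $q+2$. Finally, the results concern the existence of nets and of empirical minimizers, and not their computation.

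\section*{Appendix A: Spline Nets}

Fix $L\ge2$, and let $N$ be a large power of $2$. We write $X\preceq Y$ if $X\le C(\log N)^CY$. A \emph{spline} is a continuous piecewise linear function of one variable.

A \emph{spline net} has units arranged in layers. A unit $u$ computes $\psi_u(w_u)$. Here $\psi_u$ is a spline with at most $p_u$ pieces, and $w_u$ is an affine combination of the coordinates of $x$ and of some units in earlier layers, which $u$ is said to \emph{read}. The output is an affine combination of units. We speak of an $N$-\emph{net} if
\begin{equation}\label{eq:cost}
 \sum_u\sqrt{p_u}\preceq\sqrt N,\qquad \sum_{(u,u'):\,u'\text{ reads }u}p_u\preceq N.
\end{equation}
These conditions imply $\sum_up_u\preceq N$. They hold in particular if there are $\preceq1$ units, each with $O(N)$ pieces. The layers, the reading relation and the numbers $p_u$ form the \emph{layout}. In all our constructions, the layout is independent of the target function.

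\begin{lemma}\label{lem:convert}
The $N$-nets with $L$ layers and a given layout belong to one structure with $L$ hidden layers and size $\preceq N$. On $\mathbb I^d$ they are also fully connected ReLU nets with $2L$ hidden layers and width $\preceq\sqrt N$.
\end{lemma}

\begin{IEEEproof}
Pass each coordinate and each unit to all later layers by identity units. This preserves (\ref{eq:cost}), so we may assume that units read only the preceding layer and that the output uses only the last.

The function $\psi_u(w)$ is a linear combination of $\sigma(1)$, $\sigma(-w)$ and at most $p_u$ functions $\sigma(w-b)$. The neurons $\sigma(w_u-b)$ of one unit have identical rows in the weight matrix, and we let them share these entries. Such a row has at most $d+\sum(p_{u'}+2)$ nonzero entries, the sum being over the units $u'$ read by $u$. The first claim now follows from (\ref{eq:cost}).

On a compact interval, a spline with $p$ pieces is a ReLU net with two hidden layers of width $O(\sqrt p)$ \cite[Theorem 3.1]{DDFHP}. Applying this to each unit proves the second claim.
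\end{IEEEproof}

\begin{lemma}\label{lem:table}
Let $w$ and the entries of a vector $a$ be affine combinations of units in layers before $l$. Suppose that, on a given set of inputs, $w$ is bounded and $a$ is an integer vector in a box with $A$ lattice points. For each lattice point, let $\psi_a$ be a spline with at most $R$ pieces. Then on this set $\psi_a(w)$ is a single unit of layer $l$, whose spline is bounded and has $O(AR)$ pieces. In particular, any function of $a$ is a unit with $O(A)$ pieces.
\end{lemma}

\begin{IEEEproof}
Enumerate the lattice points by an integer-valued affine function $\iota(a)$, and let $|w|\le b$ with $b>0$. The values of $3b\,\iota(a)+w$ for different $a$ lie in disjoint closed intervals. Use a translate of $\psi_a$ on each interval, join these linearly, and extend by constants.
\end{IEEEproof}

A \emph{bit} is a unit with values in $\{0,1\}$. Consider a polynomial of bounded degree in boundedly many quantities, each an affine function of $O(\log N)$ bits. It has a \emph{bit expansion} $\sum_i\xi_i\Pi_i$ with $\preceq1$ terms, where $\xi_i\in\mathbb R$ and $\Pi_i$ is a product of boundedly many bits.

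\emph{Digits of the input.} Let $\{\cdot\}$ denote the fractional part. For $1\le l\le L-1$ put, coordinatewise,
\[
 \bar x_l=N^{-l}\lfloor N^lx\rfloor,\qquad e_l=\{N^lx\}.
\]
With $\delta=N^{-(L-1)}$, $\bar x=\bar x_{L-1}$ and $e=e_{L-1}$, we have $x=\bar x+\delta e$. For $0<\eta<1$, let
\[
 \Omega_\eta=\{x\in[-1,1+1/N)^d:\ e^{(i)}\le1-\eta\text{ for all }i\}.
\]
Layer $1$ computes $e_1$, the binary digits of $\lfloor Nx^{(i)}\rfloor+N$, and any other required functions of $\lfloor Nx^{(i)}\rfloor$. For $2\le l\le L-1$, layer $l$ computes $e_l=\{Ne_{l-1}\}$ and the binary digits of $\lfloor Ne_{l-1}\rfloor$.

Each of these is a piecewise linear function of one variable with $O(N)$ pieces, but with jumps. On $\Omega_\eta$ every coordinate of every $e_l$ is at most $1-\eta\delta$. Hence each jump can be bridged linearly on a short interval to its left without changing any value on $\Omega_\eta$. So on $\Omega_\eta$, the coordinates of $e_l$ are units of layer $l$, and $\bar x_l$ is an affine function of $O(\log N)$ bits in layers $1,\dots,l$. In Appendices B--D, statements about the values of units refer to $x\in\Omega_\eta$.

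\emph{Monomials.} By polarization, a monomial $e^\gamma$ is a fixed linear combination of powers $(\theta\cdot e)^{|\gamma|}$. Replace each power by its linear interpolant on $R$ equal subintervals of the range of $\theta\cdot e$. The resulting function $s_{\gamma,R}$ satisfies, on $[0,1]^d$,
\begin{equation}\label{eq:mono}
 |s_{\gamma,R}(e)-e^\gamma|\le CR^{-2},\qquad s_{\gamma,R}(e)=e^\gamma\ \text{ if }|\gamma|\le1.
\end{equation}

The next lemma removes the exceptional set. We write $\mathbf 1=(1,\dots,1)$.

\begin{lemma}\label{lem:remove}
Let $|f|\le c_0$. Suppose that for all $\varsigma\in[0,1]$ and $\eta\in(0,1)$, some $N$-net with $L$ layers and a fixed layout is within $\varepsilon$ of $f(\cdot-\varsigma\mathbf1)$ on $\Omega_\eta$, and is bounded independently of $\eta$. Then, for every probability measure $\mu$ on $\mathbb I^d$ and $p<\infty$, the $L^p(\mu)$ distance from $f$ to these nets is at most $\varepsilon$. Moreover, an $N$-net with $L+1$ layers and a fixed layout is within $2(d+1)\varepsilon$ of $f$ on $\mathbb I^d$.
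\end{lemma}

\begin{IEEEproof}
As $\eta\downarrow0$, the sets $\Omega_\eta\cap\mathbb I^d$ increase to $\mathbb I^d$. This gives the first claim.

For the second, take $\eta=1/(4d+4)$ and $\varsigma_\tau=\delta\tau/(d+1)$ for $\tau=0,\dots,d$. Let $F_\tau(x)$ be the net for $\varsigma_\tau$, evaluated at $x+\varsigma_\tau\mathbf1$. Put $\Lambda(z)=\operatorname{dist}(z,\mathbb Z)$. Let $\chi(z)$ equal $1$ if $\Lambda(z)\le\eta$, equal $0$ if $\Lambda(z)\ge2\eta$, and be linear in between. Since $\Lambda(N\Lambda(z))=\Lambda(Nz)$ and $\chi(N\Lambda(z))=\chi(Nz)$, the function $\chi(z/\delta)$ is computed on $[-2,2]$ by a chain of $L-1$ units with $O(N)$ pieces. Hence
\[
 \omega_\tau=\sigma\Big(1-\sum_{i=1}^d\chi\big((x^{(i)}+\varsigma_\tau)/\delta\big)\Big)
\]
is a unit of layer $L$.

If $\omega_\tau>0$, then $x+\varsigma_\tau\mathbf1\in\Omega_\eta$ and $|F_\tau-f|\le\varepsilon$. For each $i$, the $i$-th summand is nonzero for at most one $\tau$. Therefore some $\omega_\tau$ equals $1$. Put $U_\tau=c_0-2c_0\sum_{\tau'<\tau}\omega_{\tau'}$ and
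\[
 F=\sum_{\tau=0}^d\big[\sigma(F_\tau+U_\tau)-\sigma(F_\tau+U_{\tau+1})\big]-c_0.
\]
If each $F_\tau$ is replaced by $f$, this telescopes to $f$, because $U_0=c_0$ and $U_{d+1}\le-c_0$. The replacement does not change the brackets with $\omega_\tau=0$, which vanish. It changes each of the others by at most $2\varepsilon$.
\end{IEEEproof}

To prove (a)--(c), it now suffices to verify the hypothesis of Lemma \ref{lem:remove} with
\begin{equation}\label{eq:goal}
 \varepsilon\preceq N^{-\alpha}+N^{-2L}.
\end{equation}
One then applies Lemma \ref{lem:convert} with $N$ of order $n/(\log n)^C$. A hierarchical class is invariant under translations, so for it we may take $\varsigma=0$.

\section*{Appendix B: Proof of Theorem \ref{thm:amp}}

Put $K_v=N^{\alpha/r_v}$. Since $r_v\ge1$ and $\alpha\le r_v/t_v$,
\begin{equation}\label{eq:K}
 K_v^{t_v}\le N,\qquad K_v^{r_v}=N^\alpha,\qquad K_v\le\min\{N,N^\alpha\}.
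\end{equation}
Let $N^c\le k_v\le K_v$. An \emph{address of resolution} $k_v$ for the node $v$ is an integer vector $a_v$, whose entries are affine combinations of units, such that
\[
 \|a_v/k_v-y_{[v]}(x)\|_\infty\preceq1/k_v.
\]
It is \emph{available at layer} $l$ if these units lie in layers $1,\dots,l$. For large $N$, the point $a_v/k_v$ is bounded by a constant. By (\ref{eq:K}), $a_v$ therefore lies in a box with $O(N)$ lattice points.

Take the Taylor polynomial of $g_v$ of degree $\lceil r_v\rceil-1$ at $a_v/k_v$. Write it in the monomial basis, and round its coefficients to multiples of $N^{-2L}$. Call the result $T_v$, and let $\mathbf c$ list the coefficients of all the $T_v$. They depend on $x$ through the addresses and are bounded by a constant. Define
\[
 Q_i(z,\mathbf c)=z^{(i)},\qquad Q_v(z,\mathbf c)=T_v(Q_{[v]}(z,\mathbf c)).
\]
As a polynomial in $(z,\mathbf c)$, each $Q_v$ depends only on the graph and the smoothness indices. In particular, its degree does not depend on $N$.

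\begin{lemma}\label{lem:taylor}
If $a_v$ is available at layer $l$, then each coefficient of $T_v$ is a fixed affine function of $O(\log N)$ bits of layer $l+1$. Moreover,
\begin{equation}\label{eq:Q}
 |Q_u(x,\mathbf c)-y_u(x)|\preceq\max_vk_v^{-r_v}+N^{-2L},
\end{equation}
where $v$ runs over the non-input nodes among $u$ and its ancestors.
\end{lemma}

\begin{IEEEproof}
After adding a fixed integer to make it nonnegative, each coefficient has $O(\log N)$ binary digits. Each digit is a function of $a_v$, so Lemma \ref{lem:table} applies.

Taylor's theorem gives $|T_v(y_{[v]})-y_v|\preceq k_v^{-r_v}+N^{-2L}$. All $Q_v(x,\mathbf c)$ and $y_v$ are bounded, and $T_v$ has bounded coefficients. Hence
\[
 |Q_v-y_v|\le C\|Q_{[v]}-y_{[v]}\|_\infty+|T_v(y_{[v]})-y_v|.
\]
Induction on the level proves (\ref{eq:Q}).
\end{IEEEproof}

\begin{lemma}\label{lem:correct}
Let $\kappa\ge N^c$. If all nodes have addresses of resolution $\min\{\kappa,K_v\}$ at layer $l$, then all nodes have addresses of resolution $k_v'=\min\{\kappa^r,K_v\}$ at layer $l+2$.
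\end{lemma}

\begin{IEEEproof}
Let $u$ be a predecessor of $v$. Replacing $x$ by $\bar x_1$ changes $Q_u$ by $O(1/N)$. So (\ref{eq:K}) and (\ref{eq:Q}) give
\[
 |Q_u(\bar x_1,\mathbf c)-y_u(x)|\preceq\kappa^{-r}+N^{-\alpha}+N^{-1}\le3/k_v'.
\]
By Lemma \ref{lem:taylor}, $Q_u(\bar x_1,\mathbf c)$ has a bit expansion $\sum_i\xi_i\Pi_i$ in bits of layers up to $l+1$. By Lemma \ref{lem:table}, each $\Pi_i$ is a unit of layer $l+2$. The integer $\sum_i\lfloor k_v'\xi_i\rfloor\Pi_i$ differs from $k_v'Q_u(\bar x_1,\mathbf c)$ by at most the number of terms, which is $\preceq1$. Take it as the entry of the new address that corresponds to $u$.
\end{IEEEproof}

\begin{lemma}\label{lem:last}
Suppose that all nodes have addresses of resolution $K_v$ at layer $L-2$. Then a sum of $\preceq1$ units of layer $L$, each with $O(N)$ pieces and bounded independently of $\eta$, approximates $f$ on $\Omega_\eta$ with error (\ref{eq:goal}).
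\end{lemma}

\begin{IEEEproof}
Let $Q$ be the polynomial of the output node. By (\ref{eq:K}) and (\ref{eq:Q}), $Q(x,\mathbf c)$ approximates $f(x)$ with the required error. With $Q_\gamma=\partial_z^\gamma Q/\gamma!$, we have the finite expansion
\[
 Q(x,\mathbf c)=\sum_\gamma Q_\gamma(\bar x,\mathbf c)\,\delta^{|\gamma|}e^\gamma .
\]
Replace $e^\gamma$ by $s_{\gamma,N}(e)$. The $Q_\gamma(\bar x,\mathbf c)$ are bounded, so by (\ref{eq:mono}) the change is at most $C\delta^2N^{-2}=CN^{-2L}$.

Now insert the bit expansions of the $Q_\gamma(\bar x,\mathbf c)$. We obtain a sum of $\preceq1$ terms $\Pi\cdot\psi(\theta\cdot e)$, where $\psi$ has $O(N)$ pieces. The vector $e$ and the bits in $\Pi$ lie in layers up to $L-1$. Apply Lemma \ref{lem:table} to each term, with $a$ the vector of these bits. The resulting splines do not depend on $\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:amp}]
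On $\mathbb I^d$, each $y_u$ is a constant multiple of a member of $\mathcal F$. To see this, choose a path from $u$ to the output. Replace each later function on the path by a small multiple of the relevant argument, cut off outside a large interval. Hence the hypothesis applies to every $y_u$.

Let $k$ be the least power of $2$ with $k\ge N^{1/(2\beta)}$. Then $k$ divides $N$, $k=O(\sqrt N)$ and $k^\beta=O(\sqrt N)$. Layer $1$ computes the grid point $\lfloor kx\rfloor/k\in\mathbb I^d$ by $d$ units with $O(k)$ pieces. Layers $2,\dots,j+1$ apply the nets of the hypothesis to this point. Since $y_u$ is Lipschitz, they yield values $\tilde y_u$ with $|\tilde y_u-y_u(x)|\le C/k$. They use $O(\sqrt N)$ units with two pieces each, which read only each other and the $d$ units above. So (\ref{eq:cost}) holds for this part.

Layer $j+2$ computes $\lfloor\min\{k,K_v\}\tilde y_u\rfloor$ for each predecessor $u$ of each $v$. As $\tilde y_u$ takes finitely many values, a spline with $O(k)$ pieces does this exactly. We now have addresses of resolution $\min\{k,K_v\}$.

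Apply Lemma \ref{lem:correct} $J=\lceil\log_r(2\beta)\rceil$ times. Since $k^{r^J}\ge N$, addresses of resolution $K_v$ are available at layer $j+2+2J\le L-2$. Lemma \ref{lem:last} completes the net. As $J$ is a constant, all these steps and the digits of the input add $\preceq1$ units with $O(N)$ pieces. The result is an $N$-net with error (\ref{eq:goal}).
\end{IEEEproof}

\section*{Appendix C: Proofs of Theorems \ref{thm:main} and \ref{thm:tree} and Proposition \ref{prop:formula}}

For a grid point $x\in\mathbb I^d\cap k^{-1}\mathbb Z^d$, define integers
\[
 z_i=kx^{(i)},\qquad z_v=\lfloor kg_v(z_{[v]}/k)\rfloor .
\]
These gates take values in a fixed interval $Z$ of $O(k)$ integers. Since the $g_v$ are Lipschitz, $|z_v/k-y_v(x)|\le C/k$. To verify the hypothesis of Theorem \ref{thm:amp}, it suffices to compute the $z_v$ exactly.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Divide the levels into $j=\lceil q/b\rceil$ consecutive blocks of at most $b$ levels. Each $z_v$ is a function of at most $t^b$ values from earlier blocks or inputs. By Lemma \ref{lem:table}, one hidden layer with $O(k^{t^b})$ neurons computes all values of a block and passes on the earlier ones. So Theorem \ref{thm:amp} applies with $\beta=t^b$.

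Take $b=\lceil\sqrt{q/(2\lambda)}\,\rceil$. Then $j\le\sqrt{2\lambda q}+1$, and since $t\ge2$,
\[
 2\lceil\log_r(2\beta)\rceil\le2\lambda(b+1)+2\le\sqrt{2\lambda q}+4\lambda+2.
\]
This proves the theorem under (\ref{eq:L0}).

Now let $r\ge1$ and $L\ge q+2$. We show by induction that a node $v$ of level $l$ has an address of resolution $K_v$ at layer $l$. If a predecessor $u$ of $v$ is an input, use the unit $\lfloor K_v\bar x_1^{(u)}\rfloor$ of layer $1$.

Otherwise $a_u$ is available at layer $l-1$. By Lemma \ref{lem:taylor}, so are the bits of the Taylor coefficients of all ancestors of $u$. Expanding in these bits and those of $\bar x_1$ gives
\[
 Q_u(\bar x_1,\mathbf c)=\sum_i\xi_i(a_u)\Pi_i ,
\]
with $\preceq1$ terms. By (\ref{eq:K}) and (\ref{eq:Q}), its distance from $y_u(x)$ is $\preceq1/K_v$. Each $\lfloor K_v\xi_i(a_u)\rfloor\Pi_i$ is a function of $a_u$ and boundedly many bits, hence a unit of layer $l$ with $O(N)$ pieces. The sum of these units is the required entry of $a_v$. All addresses are thus available at layer $q\le L-2$, and Lemma \ref{lem:last} applies.
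\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tree}]
Let $B=\lceil S^{1/i}\rceil\ge2$. Consider trees of the above gates whose leaves are inputs or constants from $Z$. We claim that if such a tree has at most $B^l$ gates, then any function $\phi$ of its output is computed by a net with $l+1$ hidden layers and $O(k^{t+ltB})$ neurons. For $l=0$ this is Lemma \ref{lem:table}.

Let $l\ge1$. While more than $B^{l-1}$ gates remain, choose a gate whose subtree has more than $B^{l-1}$ gates and is minimal with this property. Detach the subtrees of its predecessor gates. Each step removes at least $B^{l-1}$ gates, so there are fewer than $B$ steps. This cuts the tree into $A\le tB$ parts, each with at most $B^{l-1}$ gates.

Let $\zeta\in Z^A$ be a guess for the outputs of the parts. Let $I_{\zeta,a}$ indicate that part $a$ outputs $\zeta_a$ when the parts feeding it are replaced by their guessed values. Working upward from the leaves shows that all these indicators equal $1$ exactly when the guess is correct. Therefore
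\[
 \phi(z_{\rm out})=\sum_{\zeta\in Z^A}\phi(\zeta_{\rm out})\,\sigma\Big(\sum_{a=1}^AI_{\zeta,a}-A+1\Big).
\]
Applying the induction hypothesis to the $O(k^{tB})$ indicators proves the claim.

So Theorem \ref{thm:amp} applies with $j=i+1$ and $\beta=t(1+iB)\le3tiS^{1/i}$. Since $(2/i)\log_rS\le i$, its threshold is at most $2i+2\log_r(6ti)+7$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:formula}]
Represent a value $z$ at height $l$ of the formula by $\epsilon_lz$, with $\epsilon_0=1/k$. Each gate corresponds to a binary subtree of height $b$. Its lower nodes compute a small fixed multiple of the sum of their arguments. The sum of the arguments of its top node is then $c\epsilon_{l-1}(z_1+\dots+z_D)$.

The top node applies the table to this sum, using disjoint smooth bumps of width $c\epsilon_{l-1}$ and height at most $k\epsilon_l$. It belongs to $Lip_2^{(r,c_0)}$ if $\epsilon_l=c'\epsilon_{l-1}^r/k$ with $c'$ small. Hence $\epsilon_j$ is of order $k^{-(1+r+\dots+r^j)}$. A net of size $O(\epsilon_j^{-2})$ approximates the resulting member of $\mathcal F$ within $\epsilon_j/3$. Rescale its inputs and output, and note that $1+r+\dots+r^j\le r\sqrt D/(r-1)$.
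\end{IEEEproof}

\section*{Appendix D: Proof of the Upper Bounds in Theorem \ref{thm:group}}

By polarization, there are finitely many fixed vectors $\theta_j$ with $\|\theta_j\|_1\le1$ such that $P_i(x)=\sum_jp_{ij}(\theta_j\cdot x)$. The $p_{ij}$ are univariate polynomials of degree at most $\jmath$ with bounded coefficients. A linear change of the input can be absorbed into the net, and (a) allows any measure. We may therefore regard the $\theta_j\cdot x$ as the inputs and assume that
\[
 P_i(x)=\sum_jp_{ij}(x^{(j)}).
\]
The translations in Lemma \ref{lem:remove} preserve this form and keep the coefficients bounded.

Let $K=N^{1/d^*}$. For $0\le l\le\log_2K$, define $a_l\in\mathbb Z^{d^*}$ by
\[
 a_l^{(i)}=\sum_j\big\lfloor2^lp_{ij}(\bar x_1^{(j)})\big\rfloor .
\]
These are sums of units of layer $1$. Since $2^l\le N$, the point $2^{-l}a_l$ is within $C2^{-l}$ of both $P(x)$ and $P(\bar x)$.

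Let $T_l$ be the Taylor polynomial of $g$ of degree $\lceil r\rceil-1$ at this point. Put $T_{-1}=0$, $a_{-1}=0$ and $\Delta_l=(T_l-T_{l-1})\circ P$. Then
\[
 \Big|f(x)-\sum_l\Delta_l(x)\Big|\le CK^{-r}=CN^{-\alpha}.
\]
The polynomial $\Delta_l$ is determined by $(a_l,\,a_l-2a_{l-1})$, which lies in a box with $O(2^{ld^*})$ lattice points.

By Taylor's theorem, the derivatives of $T_l-T_{l-1}$ of order $i<r$ at $P(\bar x)$ are $O(2^{-l(r-i)})$. Those of higher order vanish. The chain rule gives
\[
 |\partial^\gamma\Delta_l(\bar x)|\le C2^{-l(r-|\gamma|)}.
\]
In the expansion
\[
 \Delta_l(x)=\sum_\gamma\frac{\partial^\gamma\Delta_l(\bar x)}{\gamma!}\,\delta^{|\gamma|}e^\gamma,
\]
replace $e^\gamma$ by $s_{\gamma,R_l}(e)$, where $R_l=\lceil N2^{-ld^*}\rceil$. Since $2^l\delta\le1$, (\ref{eq:mono}) bounds the change by
\[
 C2^{-lr}(2^l\delta)^2R_l^{-2}\le C2^{l(2+2d^*-r)}N^{-2L}.
\]
The right side is monotone in $l$, and $K^{2+2d^*}\le N^4\le N^{2L}$. It is therefore at most $C(N^{-2L}+N^{-\alpha})$. Summing over $l$ gives (\ref{eq:goal}).

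Finally, expand $\partial^\gamma\Delta_l(\bar x)$ in the bits of $\bar x$. The approximant becomes a sum of $\preceq1$ terms of the form
\[
 \xi(a_l,a_l-2a_{l-1})\,\Pi\,\psi(\theta\cdot e),
\]
where $\psi$ has $O(R_l)$ pieces. By Lemma \ref{lem:table}, each term is one unit of layer $L$ with $O(2^{ld^*}R_l)=O(N)$ pieces, bounded independently of $\eta$. Lemmas \ref{lem:remove} and \ref{lem:convert} complete the proof.\hfill$\blacksquare$

\section*{Appendix E: Proofs of the Lower Bounds and of Theorem \ref{thm:erm}}

We first check that the argument of \cite{BMM} allows shared and fixed weights.

\begin{lemma}\label{lem:pdim}
A structure with $L$ hidden layers and size at most $n$, $n\ge2$, has pseudo-dimension at most $Cn\log n$.
\end{lemma}

\begin{IEEEproof}
Fix $T$ points and thresholds. Given the signs of all pre-activations in earlier layers at these points, those of the next layer are at most $nT$ polynomials of degree at most $L+1$ in $n$ parameters. The same holds for the outputs minus the thresholds. Such polynomials have at most $2(2e(L+1)T)^n$ sign patterns \cite[Theorem 8.3]{AB}. So shattering requires $2^T\le(CT)^{n(L+1)}$, which gives $T\le Cn\log n$.
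\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:lower} and of the lower bound in Theorem \ref{thm:group}]
In both cases the class contains, on $\mathbb I^d$, all $g\circ P$ with $g\in Lip^{(r',c)}_{t'}$. Here $r'/t'=\alpha$, and $P$ is a fixed polynomial map whose Jacobian has rank $t'$ at an interior point. For a nondegenerate hierarchy, this is obtained by placing small multiples of the identity along the disjoint paths and along a path from $v$ to the output.

The image of Lebesgue measure under $P$ dominates a multiple of Lebesgue measure on some cube. Disjoint bumps on this cube, with signs from a code of linear size and distance, give $\exp(c\epsilon^{-1/\alpha})$ members of the class that are $3\epsilon$-separated in $L^1$.

Suppose that a structure approximates all of them within $\epsilon$. Truncating the approximants to $[-c_0,c_0]$ increases neither their errors nor the pseudo-dimension $V$, and leaves them $\epsilon$-separated. Such a set has at most $(C/\epsilon)^{CV}$ elements \cite[Theorem 9.4]{GKKW}. By Lemma \ref{lem:pdim}, $\epsilon^{-1/\alpha}\le Cn\log n\log(1/\epsilon)$. Hence $\epsilon\ge c(n\log^2n)^{-\alpha}$.

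The class also contains $cP_1^2$, which is not affine. On some ball, its second derivative in some direction is bounded away from zero. On a segment of length $\ell$ in that ball and direction, every affine function has $L^1$ error at least $c\ell^3$. A net with $L$ layers and at most $n$ neurons has at most $(n+1)^L$ pieces on each line. Convexity and Fubini's theorem give an $L^1$ error of at least $cn^{-2L}$. The bounds for $p>1$ follow from those for $p=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:erm}]
Let $\rho_X$ be the distribution of the input, and let $V\ge1$ bound the pseudo-dimension of $\mathcal H$. The oracle inequality \cite[Theorem 11.5]{GKKW} bounds the expected excess risk of $\pi_Mf_D$ by
\[
 \frac{CV\log m}{m}+2\inf_{h\in\mathcal H}\|h-f_\rho\|^2_{L^2(\rho_X)}.
\]
Both choices of $\mathcal H$ have size $O(n)$, so $V\le Cn\log n$. By (a) or (c) and $2L\ge\alpha$, the second term is at most $C(\log n)^Cn^{-2\alpha}$. The choice of $n$ completes the proof.
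\end{IEEEproof}

\end{document}
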